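# The Critical Order of Rényi Contrastive Learning: Optimal One-Bit Encoders and Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi contrastive learning trains an encoder to maximize a skew Rényi divergence between positive and negative pairs, and orders above one have been found to help when augmentations are hard. We ask how large the order can be before the objective itself prefers a useless encoder. For independent features and a finite codebook, we show that there is a critical order $\gamma_*\ge2$, the conjugate of the hypercontractivity exponent of the augmentation. Below it, optimal encoders are nondegenerate. Above it, for small skew $\alpha$ and many features, every optimal encoder maps all but an $\alpha^{1-o(1)}$ fraction of its inputs to a single code. Our main result solves the one-bit problem exactly for uniform binary views of correlation $\rho$, where $\gamma_*=1+1/\rho$. In every dimension, for every skew, and for every order up to and including $\gamma_*$, the optimal encoders are precisely those that output a single feature. A version for two separate encoders extends the theorem of Pichler, Piantanida and Matz, that dictators maximize mutual information, from order one to the largest possible order. The proof rests on a small-set expansion inequality with an explicitly improved constant and needs no computer assistance.

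## 1 Introduction

A contrastive method is specified by an augmentation, which produces two views of each example, and by an objective, which separates such pairs from pairs of unrelated views. Lee and Shin [1] proposed RényiCL, whose objective is a skew Rényi divergence of order $\gamma$. They found that it benefits more from hard augmentations than the usual KL objectives do, and they attributed this to the extra weight that a higher order puts on easy positives. This mechanism suggests a danger. With enough weight on easy positives, an encoder might do best by recognizing a tiny set of inputs very reliably and ignoring all others.

In this paper, we ask: *how high an order can a given augmentation support, and what is the optimal encoder up to that order?* The question concerns the population objective, so it remains even when the variance of its estimator is fully controlled.

We first show that the danger is real and has a sharp threshold (Theorem 4.1). If the augmentation acts independently on independent features and has hypercontractivity exponent $p_*$, collapse sets in at $\gamma_*=p_*/(p_*-1)$. For uniform binary views of correlation $\rho$, this is $1+1/\rho$. Thus harder augmentations support higher orders. Moreover, $\gamma=2$, the order used on ImageNet in [1], is the largest order that never exceeds the threshold.

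One might expect the optimal encoder to become gradually less balanced as $\gamma$ approaches $\gamma_*$. Our main result is that, for one-bit encoders of binary views, it does not move at all (Theorem 5.1). The *dictators* $g(v)=\pm v_i$ are the only optimal encoders for all $0<\gamma\le1+1/\rho$. In particular, without skew and for $\gamma>1$,

$$
\sup_{n}\ \max_{g:\{\pm1\}^n\to\{\pm1\}}R_\gamma\big(P_{g(V)g(V')}\,\|\,P_{g(V)}P_{g(V')}\big)=
\begin{cases}
\dfrac{1}{\gamma(\gamma-1)}\log\dfrac{(1+\rho)^\gamma+(1-\rho)^\gamma}{2},&\gamma\le1+1/\rho,\\[2mm]
\infty,&\gamma>1+1/\rho.
\end{cases}
$$

Finally, we show that the same formula holds when the two views have different encoders (Theorem 5.2).

## 2 Related Works

Lee and Shin [1] built RényiCL on the variational formula of Birrell et al. [2] and studied its variance and gradients. Ryu et al. [3] pointed out a flaw in their treatment of finitely many negatives. We use only the population formula, which is unaffected. Tschannen et al. [4] showed that tighter information bounds need not give better representations. Collapse has been analyzed for linear encoders by Ziyin et al. [5] and for imbalanced classes by Nguyen et al. [6]. The collapse studied here occurs for perfectly balanced data and is caused by the order of the divergence.

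The closest results come from the study of informative Boolean functions. Pichler et al. [7] proved that dictators maximize the mutual information between one-bit encodings of two correlated binary strings, which is the case $\gamma=1$, $\alpha=0$. The case $\gamma=2$, $\alpha=0$ follows from Witsenhausen's maximal correlation bound [8]. Chen, Watanabe and Yu [9] studied the KL divergence between two different correlations. When only one view is encoded, the order-one problem is the Courtade–Kumar conjecture, which was settled in 2026 (see [10, 11, 12]). Javanmard et al. [13] treated all orders in $[1/2,9]$ for *balanced* functions. Our transition is driven by unbalanced functions, and its location is unbounded as $\rho\to0$. We know of no earlier exact solution of our problem at any order above two.

Our proofs borrow several ideas. The connection between hypercontractivity and rare events in product spaces goes back to Ahlswede and Gács [14]. Our induction follows the scheme that Yu [15] used to improve the level-one inequality, in which a bound of Fu et al. [16] supplies the base cases. We carry this scheme from level one to noise stability at every correlation. We pass between divergences by counting sign changes, a classical method [17] that Barnes and Özgür [18] applied to a related problem.

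## 3 Preliminaries

### 3.1 The Rényi contrastive objective

An example $X$ consists of $n$ i.i.d. features from a finite set. A view $V\in\mathcal V^n$ is obtained by passing each feature independently through a fixed channel with finite output alphabet $\mathcal V$. The two views $V,V'$ are conditionally independent given $X$, and we assume that they are not independent. We write $\mu$ for the law of $V$, and

$$S(A,A')=\mathbb P(V\in A,\,V'\in A'),\qquad S(A)=S(A,A).$$

An *encoder* is a map $g:\mathcal V^n\to\{1,\dots,k\}$. Put $Z=g(V)$, $Z'=g(V')$, $P=P_{ZZ'}$ and $Q=P_ZP_{Z'}$. For a skew $\alpha\in[0,1)$, the RMLCPC objective of [1] with critic $f$ is

$$\frac1{\gamma-1}\log\mathbb E_P[e^{(\gamma-1)f}]-\frac1\gamma\log\big(\alpha\mathbb E_P[e^{\gamma f}]+(1-\alpha)\mathbb E_Q[e^{\gamma f}]\big).\tag{1}$$

By [2], its supremum over $f$ is the skew Rényi divergence $R_\gamma(P\,\|\,\alpha P+(1-\alpha)Q)$, which we denote by $R^{(\alpha)}_\gamma(g)$. Let $A_i=g^{-1}(i)$, $a_i=\mu(A_i)$, $P_{ij}=S(A_i,A_j)$ and $r_{ij}=P_{ij}/(a_ia_j)$, omitting unused codes. Then

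$$R^{(\alpha)}_\gamma(g)=\frac{\log M^{(\alpha)}_\gamma(g)}{\gamma(\gamma-1)},\qquad M^{(\alpha)}_\gamma(g)=\sum_{i,j}C_{ij},\qquad C_{ij}=P_{ij}\Big(\frac{r_{ij}}{\alpha r_{ij}+1-\alpha}\Big)^{\gamma-1}.\tag{2}$$

At $\gamma=1$ we use the skew KL divergence. An encoder is *optimal* if it maximizes $R_\gamma^{(\alpha)}$ for the given $n$ and $k$. This is the optimization problem of [1, Section 5.1] with a finite codebook. Logarithms are natural.

### 3.2 Hypercontractivity of an augmentation

Let $KF(x)=\mathbb E[F(V)\mid X=x]$. For a single feature, define

$$p_*=\min\{p\ge1:\ \|KF\|_2\le\|F\|_p\text{ for all }F\},\qquad \gamma_*=\frac{p_*}{p_*-1}.$$

Jensen's inequality gives $p_*\le2$. If $p_*$ were $1$, then $KF$ would be constant for every $F\ge0$, and the views would be independent. Hence $2\le\gamma_*<\infty$. By the standard tensorization argument [19, 20], the inequality $\|KF\|_2\le\|F\|_{p_*}$ holds for every $n$. Since $S(A,A')=\langle K\mathbf 1_A,K\mathbf 1_{A'}\rangle$, it implies the small-set expansion bound

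$$S(A)\le\mu(A)^{2/p_*}.\tag{3}$$

Our main example is random feature corruption [21], which [1] uses for tabular data. Let $X$ be uniform on $\{\pm1\}^n$, and resample each feature with probability $\nu\in(0,1)$. Then $V$ is uniform and $\mathbb E[V_iV_i']=\rho:=(1-\nu)^2$. We call these *binary views of correlation $\rho$*. Bonami's theorem [19] states that $p_*=1+\rho$, so $\gamma_*=1+1/\rho$.

## 4 The Critical Order

The following theorem shows that $\gamma_*$ separates two different behaviors of optimal encoders.

**Theorem 4.1.** *Fix the feature distribution, the augmentation, $k\ge2$ and $\gamma>1$.*

**(a)** *If $\gamma<\gamma_*$, there is $m>0$ such that, for all $n\ge1$ and $\alpha\in[0,1/2]$, every optimal encoder satisfies $\max_ia_i\le1-m$.*

**(b)** *Let $\gamma>\gamma_*$ and $\varepsilon\in(0,1)$. For all sufficiently small $\alpha>0$ and all $n\ge n_0(\alpha)$, every optimal encoder has only one code of probability at least $\alpha^{1-\varepsilon}$. If $k=2$, the other code has probability between $\alpha^{\gamma_*/2+\varepsilon}$ and $\alpha^{\gamma_*/2-\varepsilon}$.*

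**(c)** *If $\gamma\le\gamma_*$, then $M_\gamma^{(\alpha)}(g)\le k$ for all $n,\alpha,g$. If $\gamma>\gamma_*$, then $\sup_{n,g}M^{(0)}_\gamma(g)=\infty$, and $\sup_{n,g}M_\gamma^{(\alpha)}(g)=\alpha^{-(\gamma-\gamma_*)+o(1)}$ as $\alpha\to0$.*

The proof is in Appendix A.1, and the idea is as follows. A rare event of probability $a$ that nearly attains (3) contributes about $a^{2(1-\gamma/\gamma_*)}$ to (2), until its density ratio reaches the cap $1/\alpha$. Above $\gamma_*$, this exceeds anything that a frequent code can contribute. An encoder with two frequent codes can therefore merge them and spend the freed code on a new rare event. Thus a small skew keeps the objective finite, but does not prevent collapse.

## 5 Optimal One-Bit Encoders

Theorem 4.1 does not identify the optimal encoder below $\gamma_*$, or decide whether it degenerates at $\gamma_*$. In this section, we answer both questions for binary views and $k=2$, labelling the two codes $\pm1$.

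### 5.1 Dictators are optimal up to the critical order

**Theorem 5.1.** *Consider binary views of correlation $\rho\in(0,1)$. For every $n\ge1$, $\alpha\in[0,1)$ and $0<\gamma\le1+1/\rho$, the optimal one-bit encoders are exactly the dictators.*

By Theorem 4.1(c), the conclusion fails for every $\gamma>1+1/\rho$ once $\alpha$ is small and $n$ is large.

**Challenges at the critical order.** The decisive case is $\alpha=0$ and $\gamma=1+1/\rho$. Let the rarer code have probability $a\in(0,1/2]$, write $\bar a=1-a$, and let $c$ be the correlation coefficient of $Z$ and $Z'$. Then

$$M^{(0)}_\gamma(g)=\underbrace{a^2(1+c\bar a/a)^\gamma}_{T_1}+\underbrace{2a\bar a(1-c)^\gamma}_{T_2}+\underbrace{\bar a^2(1+ca/\bar a)^\gamma}_{T_3}.\tag{4}$$

At orders one and two, the spectral bound $0\le c\le\rho$ suffices. At any order above two, that bound allows $T_1$ to diverge as $a\to0$. Hypercontractivity gives $T_1\le1$ and $M_\gamma^{(0)}\le2$, but the value of a dictator is $7/4$ at $\rho=1/2$ and tends to $\cosh1\approx1.543$ as $\rho\to0$. We therefore need to improve the constant in (3), for all small sets and all correlations.

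**Proposition 5.1.** *Let $\beta=(1-\rho)/(1+\rho)$. For binary views of correlation $\rho$, every set $A$ of measure $a\le3/8$ satisfies*

$$S(A)\le\Big(\frac{1+\rho}4\Big)^2(4a)^{2/(1+\rho)}\Big(1+\frac4{15}\beta(1-\beta)a\Big).$$

The proof is in Appendix A.2. The last factor is at most $1.025$ and tends to one as $a\to0$. Apart from it, the proposition says that no small set comes closer to equality in (3) than a subcube of codimension two does.

We prove Theorem 5.1 in Appendix A.3. Proposition 5.1 handles $a\le1/4$, and a convexity argument handles $1/4\le a\le1/2$. A single sign change then transfers the critical inequality to every lower order and every skew.

### 5.2 Separate encoders and restricted critics

Implementations often process the two views with different networks. For encoders $g,h$, we define the skew Rényi divergence as before, with $Z=g(V)$ and $Z'=h(V')$.

**Theorem 5.2.** *Consider binary views of correlation $\rho\in(0,1)$. Let $1\le\gamma\le1+1/\rho$ and $0\le\alpha\le\frac{\gamma-1}{2(\gamma+1)}$. A pair of one-bit encoders maximizes the skew Rényi divergence if and only if both are dictators of the same coordinate.*

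The proof is in Appendix A.4. At $\gamma=2$, the condition on the skew is $\alpha\le1/6$, which includes the values used for representation learning in [1].

Collapse also depends on what the critic can express. With a predictor head, the critic has the form $\langle u_z,e_{z'}\rangle/\tau$ for two families of unit vectors. In dimension $k+1$, this represents any given table $f$ when $\tau$ is small: take $e_j$ to be the standard basis vectors and $u_i=(\tau f(i,1),\dots,\tau f(i,k),*)$. Without the predictor, the one-bit problem behaves differently.

**Proposition 5.2.** *Consider binary views, a shared one-bit encoder, and critics $f(z,z')=\langle e_z,e_{z'}\rangle/\tau$ with unit vectors $e_z$. For every $\alpha\in[0,1)$ and every positive order $\gamma\ne1$, the maximum of (1) over the encoder, the vectors and $\tau>0$ is attained by a dictator.*

The proof is in Appendix A.5. In this setting, the looseness of the symmetric cosine critic removes the incentive to collapse.

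## 6 Examples

The transition is visible with few features. Let $\mathrm{AND}_m$ record whether the first $m$ features all equal $1$, so that $a=2^{-m}$ and $S(A)=((1+\rho)/4)^m$. Equation (4) gives

$$M_2^{(0)}=1+c^2,\qquad M_3^{(0)}=1+3c^2+c^3\frac{(1-2a)^2}{a\bar a},\qquad\text{where } c=\frac{S(A)-a^2}{a\bar a}.$$

*Table 1: Values of $M_\gamma^{(0)}$ under feature corruption with probability $\nu$, rounded to three decimals. The largest entry of each row is bold.*

| $\nu$ | $\gamma_*$ | $\gamma$ | Dictator | $\mathrm{AND}_2$ | $\mathrm{AND}_3$ | $\mathrm{AND}_{10}$ |
|---|---|---|---|---|---|---|
| 0.2 | 2.56 | 2 | **1.410** | 1.317 | 1.237 | 1.019 |
| 0.2 | 2.56 | 3 | 2.229 | 2.190 | 2.307 | **3.659** |
| 0.3 | 3.04 | 3 | **1.720** | 1.586 | 1.510 | 1.149 |

In the second row, the objective prefers an encoder that is constant on $99.9\%$ of its inputs to a dictator. A slightly harder augmentation moves the critical order past $3$. By Theorem 5.1, dictators then beat every other one-bit encoder in every dimension.

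## 7 Conclusion and Discussion

We showed that the hypercontractivity of an augmentation determines how high an order Rényi contrastive learning can use before its optimal encoders collapse. For binary views, the optimal one-bit encoder outputs a single feature at every order up to $1+1/\rho$, and this range is sharp.

**Limitations and future works.** Our results concern global optima of the population objective with independent features and finite codebooks. They do not describe training dynamics, continuous embeddings or a fixed temperature. We do not determine whether collapse occurs at $\gamma=\gamma_*$ outside the one-bit binary case. It would also be interesting to know whether dictators remain optimal up to order $1+1/\rho$ when only one view is encoded.

## A Proofs

### A.1 Proof of Theorem 4.1

We first bound the contribution of a single code.

**Lemma A.1.** *For every encoder and every used code $i$, we have $\sum_jP_{ij}r_{ij}^{\gamma_*-1}\le1$.*

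*Proof.* Call the sum $L$, and put $G=\sum_jr_{ij}^{\gamma_*-1}\mathbf 1_{A_j}$. Since $(\gamma_*-1)p_*=\gamma_*$,

$$L=\langle K\mathbf 1_{A_i},KG\rangle\le\|\mathbf 1_{A_i}\|_{p_*}\|G\|_{p_*}=\Big(\sum_ja_ia_jr_{ij}^{\gamma_*}\Big)^{1/p_*}=L^{1/p_*}.$$

As $p_*>1$, this gives $L\le1$. ∎

Next, we construct rare events with a large contribution, using tensor powers.

**Lemma A.2.** *Let $\gamma>1$ and $s>\gamma_*$. There is $c_s>0$ such that, for each $\alpha\in(0,1/2]$, there is a set $E$ in some dimension with $\mu(E)\le\alpha$ whose diagonal term in (2) is at least $c_s\alpha^{s-\gamma}$.*

*Proof.* Let $p=s/(s-1)<p_*$. Choose $F\ge0$ on $\mathcal V$ with $\|F\|_p=1$ and $\Lambda:=\|KF\|_2>1$. The function $F^{\otimes m}$ takes at most $(m+1)^{|\mathcal V|}$ values. Write it as $\sum_vv\mathbf 1_{E_v}$ over its level sets, and note that $v\,\mu(E_v)^{1/p}\le1$. If every level set satisfied $\|K\mathbf 1_{E_v}\|_2\le\mu(E_v)^{1/p}$, the triangle inequality would give $\Lambda^m\le(m+1)^{|\mathcal V|}$, which is false for large $m$. Hence some set $E_0$ of measure $b_0$ has $S(E_0)>b_0^{2/p}$. Necessarily $0<b_0<1$.

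Let $E$ be the Cartesian power of $E_0$ whose measure $b$ lies in $(b_0\alpha^{s/2},\alpha^{s/2}]$. Since $s>2$, we have $b\le\alpha$. Moreover,

$$S(E)\ge b^{2/p}\ge b_0^2\alpha^{s-1},\qquad S(E)/b^2\ge b^{-2/s}\ge1/\alpha.$$

The diagonal term is therefore at least $b_0^2\alpha^{s-1}(2\alpha)^{1-\gamma}$. ∎

*Proof of Theorem 4.1.* Suppose first that $\gamma\le\gamma_*$, and put $\kappa=(\gamma_*-\gamma)/(\gamma_*-1)$. Convexity of $t\mapsto t^{1-\gamma}$ gives

$$M_\gamma^{(\alpha)}\le\alpha+(1-\alpha)M_\gamma^{(0)}\le M_\gamma^{(0)},$$

and this holds for every $\gamma>1$. Apply Hölder's inequality to each row, using Lemma A.1 and $\sum_jP_{ij}=a_i$. We obtain

$$M_\gamma^{(\alpha)}(g)\le\sum_ia_i^\kappa.\tag{5}$$

This proves the first claim of (c).

Since the views are dependent, there is $v\in\mathcal V$ for which $K\mathbf 1_{\{v\}}$ is nonconstant. The encoder that tests whether $V_1=v$ then has dependent outputs. By continuity in $\alpha$, its value $M_\gamma^{(\alpha)}$ is at least $1+c_0$ on $[0,1/2]$, for some $c_0>0$. For an optimal encoder, (5) gives $c_0\le(k-1)(1-\max_ia_i)^\kappa$. This proves (a), where $\kappa>0$.

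Now let $\zeta=\gamma-\gamma_*>0$ and $0<\alpha\le1/2$. We have $r/(\alpha r+1-\alpha)\le\min\{2r,1/\alpha\}$ and $r_{ij}\le1/a_i$. Hence Lemma A.1 gives

$$\sum_jC_{ij}\le2^{\gamma-1}\max\{a_i,\alpha\}^{-\zeta}.\tag{6}$$

Put $M_*=\sup_{n,g}M_\gamma^{(\alpha)}(g)$. By (6), $M_*\le2^{\gamma-1}k\alpha^{-\zeta}$. Lemma A.2, with $s$ arbitrarily close to $\gamma_*$, then shows that $M_*=\alpha^{-\zeta+o(1)}$. Since $M_\gamma^{(0)}\ge M_\gamma^{(\alpha)}$, this completes (c).

For (b), note that the optimal value is nondecreasing in $n$. Choose $n_0(\alpha)$ so that it is at least $M_*-1$ for $n\ge n_0(\alpha)$. Suppose that an optimal $g$ in such a dimension has $a_1,a_2\ge\alpha^{1-\varepsilon}$. By (6) and symmetry, the terms involving codes $1$ or $2$ sum to at most $2^{\gamma+1}\alpha^{-(1-\varepsilon)\zeta}$.

Fix $0<\varepsilon'<\min\{1,\varepsilon\zeta\}$, and take the set $E$ of Lemma A.2 for $s=\gamma_*+\varepsilon'$ on a fresh block of features. Define $g'$ to be $2$ on $E$. Off $E$, let it equal $g$ with code $2$ renamed to $1$. For $i,j\ge3$, the probability $P_{ij}$ is multiplied by $S(E^c)\ge1-2\alpha$, and $r_{ij}$ is multiplied by $S(E^c)/\mu(E^c)^2\ge1$. Therefore

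$$M_\gamma^{(\alpha)}(g')\ge M_*-1-2^{\gamma+1}\alpha^{-(1-\varepsilon)\zeta}-2\alpha M_*+c_s\alpha^{-\zeta+\varepsilon'}.$$

For small $\alpha$, the last term exceeds the sum of the three subtracted terms. This contradicts the definition of $M_*$. So at most one code has probability at least $\alpha^{1-\varepsilon}$, and one does because $\max_ia_i\ge1/k$.

Finally, let $k=2$, and let the rarer code have probability $a$ and diagonal term $C$. By (6), the other three terms sum to $O(1)$, so $C=\alpha^{-\zeta+o(1)}$. By (3),

$$C\le a^{2/p_*}\alpha^{1-\gamma}\qquad\text{and}\qquad C\le2^{\gamma-1}a^{2\gamma/p_*+2-2\gamma}=2^{\gamma-1}a^{-2\zeta/\gamma_*}.$$

These give $a\ge\alpha^{\gamma_*/2+o(1)}$ and $a\le\alpha^{\gamma_*/2-o(1)}$, respectively. ∎

### A.2 Proof of Proposition 5.1

From now on the views are binary. We write

$$p=1+\rho,\qquad\delta=1-\rho,\qquad\beta=\frac\delta p,\qquad\lambda=\frac{\beta(1-\beta)}{15},\qquad y=4a.$$

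Thus $1+\beta=2/p$ and $1-\beta=2\rho/p$. The claim is that $S(A)\le B(a)$ for $a\le3/8$, where

$$B(a)=\frac{p^2}{16}\,y^{1+\beta}(1+\lambda y).$$

We start with a known bound, whose short proof we include.

**Lemma A.3** ([16, 22])**.** *Every set $A$ of measure $a$ satisfies*

$$S(A)\le U(a):=a^2+\rho^2a\bar a+\frac{\rho\delta}2a=\frac{p^2}{16}\,y\big(1+\beta(y-1)\big).$$

*Proof.* Let $W_j$ be the Fourier weight of $\mathbf 1_A$ at level $j$. Then $W_0=a^2$, $\sum_jW_j=a$ and $S(A)=\sum_j\rho^jW_j$. Also $\sum_j(-1)^jW_j=\mu(A\cap-A)\ge0$, so $W_1\le a/2$. Finally, $S(A)\le a^2+\rho^2a\bar a+(\rho-\rho^2)W_1$. ∎

**Lemma A.4.** *(i) For $3/16\le a\le3/8$, we have $U(a)\le B(a)$. (ii) For $0<a\le3/8$, we have $a^2<B(a)\le a^2+\rho a$.*

*Proof.* (i) By Taylor's formula,

$$1+\beta(y-1)-y^\beta=\beta(1-\beta)J,\qquad J=\int_1^y(y-s)s^{\beta-2}\,ds.$$

We need $J\le y^{1+\beta}/15$ for $3/4\le y\le3/2$.

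If $y\ge1$, then $s^\beta\le y^\beta$ gives $J\le y^\beta(y-1-\log y)$. The function $y-1-\log y-y/15$ is convex, and it is negative at $y=1$ and at $y=3/2$, because $\log(3/2)>0.4$.

If $y\le1$, then $s^{\beta-1}\le y^{\beta-1}$ gives $J\le y^{\beta-1}(1-y+y\log y)$. The last factor is decreasing in $y$, and at $y=3/4$ it is less than $0.035$. On the other hand, $y^2/15\ge0.0375$.

(ii) The lower bound is equivalent to $p^{1+1/\rho}>y$, which holds since $p^{1+1/\rho}\ge2+\rho$ by Bernoulli's inequality. For the upper bound, use $y^\beta\le1+\beta(y-1)$, $p^2\lambda=2\rho\delta/15$ and $y^{1+\beta}\le9/4$. These give

$$B(a)\le U(a)+\frac{2\rho\delta}{15}\cdot\frac9{16}\,a\le a^2+\rho^2a+\rho\delta a=a^2+\rho a.\qquad∎$$

Hence we may define the angle $\vartheta(a)=\arcsin\big(a/\sqrt{B(a)}\big)\in[0,\pi/2)$, extended continuously by $\vartheta(0)=0$. The induction gains from the fact that this angle varies.

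**Lemma A.5.** *Let $0<a\le3/16$ and $t\in[0,1]$, and put $\psi=\vartheta(a(1+t))-\vartheta(a(1-t))$. Then $0\le\psi<\pi/2$ and $1-\cos\psi\ge\frac13(1-\beta^2)at^2$.*

*Proof.* On $(0,3/8]$, logarithmic differentiation gives

$$\vartheta'(a)\cot\vartheta(a)=\frac1{2a}\Big(1-\beta-\frac{\lambda y}{1+\lambda y}\Big)\ge\frac{0.9(1-\beta)}{2a},$$

because $\lambda y\le(1-\beta)/10$. Lemma A.4(ii) gives $\tan\vartheta(a)=a/\sqrt{B(a)-a^2}\ge\sqrt{a/\rho}$. Since $(1-\beta)^2/\rho=1-\beta^2$, we obtain $\vartheta'(a)\ge0.9\sqrt{1-\beta^2}/(2\sqrt a)$.

Integrating and using $\sqrt{1+t}-\sqrt{1-t}\ge t$ gives $\psi\ge\psi_0:=0.9\,t\sqrt{(1-\beta^2)a}$. As $\psi_0\le1$, we have $1-\cos\psi\ge1-\cos\psi_0\ge\frac{11}{24}\psi_0^2$. Finally, $\frac{11}{24}\cdot0.81>\frac13$. ∎

This gain will carry a factor that vanishes at $t=1$, so we also need the slack in Bonami's two-point inequality. Put $q=(1+\beta)/2$ and $w=\beta(1-\beta^2)$.

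**Lemma A.6.** *For $t\in[0,1]$,*

$$\frac{(1+t)^{1+\beta}+(1-t)^{1+\beta}}2+\beta(1-t^2)^q\le1+\beta-w\Big(\frac{t^4}{24}+\frac{t^6}{72}\Big).$$

*Proof.* The binomial series converge absolutely on $[0,1]$. The left side equals $1+\beta-\sum_{j\ge1}(v_j-u_j)t^{2j}$, where $u_j=\binom{1+\beta}{2j}>0$ and $v_j=\beta\big|\binom qj\big|$. We have $u_1=v_1=\beta q$ and

$$\frac{v_{j+1}}{v_j}=\frac{2j-1-\beta}{2j+2},\qquad\frac{u_{j+1}}{u_j}=\frac{v_{j+1}}{v_j}\cdot\frac{2j-\beta}{2j+1}.$$

Hence $u_j\le\frac23v_j$ for all $j\ge2$. It remains to note that $v_2=w/8$ and $v_3\ge v_2/3$. ∎

*Proof of Proposition 5.1.* We induct on $n$. The case $a=0$ is trivial and covers $n=0$. For $a\in[3/16,3/8]$, apply Lemmas A.3 and A.4(i).

Let $0<a<3/16$. Label the two sections of $A$ along the last coordinate as $A_+$ and $A_-$, so that their measures are $a_\pm=a(1\pm t)$ with $t\in[0,1]$. Both measures are at most $3/8$, so $S(A_\pm)\le B_\pm:=B(a_\pm)$ by induction. Conditioning on the last coordinates of the views gives

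$$S(A)=\frac p4\big(S(A_+)+S(A_-)\big)+\frac\delta2S(A_+,A_-).$$

Apply Cauchy–Schwarz to the centered functions $K\mathbf 1_{A_\pm}-a_\pm$. With $\psi$ as in Lemma A.5, this gives

$$S(A_+,A_-)\le a_+a_-+\sqrt{(B_+-a_+^2)(B_--a_-^2)}=\sqrt{B_+B_-}\,\cos\psi.$$

Put $\xi=\lambda y/(1+\lambda y)\le4\lambda a$. Then $B_\pm=B(a)(1\pm t)^{1+\beta}(1\pm\xi t)$, and $\sqrt{B_+B_-}\le B(a)(1-t^2)^q$. Multiplying by $2/p=1+\beta$, we get

$$(1+\beta)\frac{S(A)}{B(a)}\le\frac12\sum_\pm(1\pm t)^{1+\beta}(1\pm\xi t)+\beta(1-t^2)^q\cos\psi.\tag{7}$$

By concavity of $s\mapsto(1+s)^\beta$, the terms containing $\xi$ contribute

$$\frac{\xi t}2(1+\beta)\int_{-t}^t(1+s)^\beta\,ds\le\xi(1+\beta)t^2\le\frac4{15}wat^2.$$

By Lemma A.5 and $(1-t^2)^q\ge1-t^2$, the last term of (7) is at most $\beta(1-t^2)^q-\frac13wat^2(1-t^2)$. Lemma A.6 now yields

$$(1+\beta)\Big(\frac{S(A)}{B(a)}-1\Big)\le wt^2\Big[\frac{4a}{15}-\frac a3(1-t^2)-\frac{t^2}{24}-\frac{t^4}{72}\Big].$$

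Since $a\le3/16$, we have $\frac1{24}\ge\frac{2a}9$ and $\frac1{72}\ge\frac{2a}{27}$. So the bracket is at most

$$a\Big(-\frac1{15}+\frac{t^2}9-\frac{2t^4}{27}\Big)\le a\Big(-\frac1{15}+\frac1{24}\Big)<0.\qquad∎$$

### A.3 Proof of Theorem 5.1

We first treat the critical order without skew.

**Lemma A.7.** *Let $\gamma=1+1/\rho$. Every one-bit encoder satisfies $M_\gamma^{(0)}(g)\le D:=(p^\gamma+\delta^\gamma)/2$, with equality exactly for dictators.*

*Proof.* Constant encoders have value $1<D$, so we may use (4) with $0<a\le1/2$. Let $A$ be the set that receives the rarer code. Then $ca\bar a=S(A)-a^2=\sum_{j\ge1}\rho^jW_j$. Hence $0\le c\le\rho$, and $c=\rho$ only if $\mathbf 1_A$ has degree one.

Put $x=p^\gamma/4$ and $\eta=\delta^\gamma$, so that $D=2x+\eta/2$. We will use the bounds

$$1-\frac\delta3\le x\le1,\qquad x\le\frac{ep}4,\qquad\frac{\delta^2}e\le\eta\le\frac\delta e.\tag{8}$$

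For the first pair, let $u=\rho/(2+\rho)$ and observe that

$$\log p^\gamma=1+\int_0^1\log(1+\rho s)\,ds=1+\log\frac{2+\rho}2+\frac12\int_0^1\log(1-u^2s^2)\,ds.$$

Thus $x$ increases with $\rho$ and $x/(2+\rho)$ decreases. Comparing with $\rho=1$, where $x=1$, gives $(2+\rho)/3\le x\le1$. The other bounds follow from $p^{1/\rho}\le e$, $\delta\log\delta\ge-\rho$ and $\delta^{1/\rho}\le1/e$. By (8),

$$\sigma:=D-1-x^2=\frac\eta2-(1-x)^2\ge\Big(\frac12-\frac e9\Big)\eta\ge0.19\,\eta.\tag{9}$$

**Case 1: $0<a\le1/4$.** We have $T_1=S(A)^\gamma a^{2-2\gamma}$, $\gamma(1+\beta)=2\gamma-2$ and $\gamma(1-\beta)=2$. Proposition 5.1 therefore gives

$$T_1\le x^2(1+\lambda y)^\gamma\le x^2e^{8\beta a/15}.$$

For $0\le z\le2/15$ we have $e^z\le1+1.08z$, and (8) gives $x^2\beta\le e\delta/4$. Since $1.08\cdot\frac8{15}\cdot\frac e4<0.4$,

$$T_1\le x^2+0.4\,\delta a.\tag{10}$$

We claim that

$$T_2+T_3\le1+\sigma-0.44\,\delta a\qquad\text{for all }c\in[0,\rho].\tag{11}$$

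The left side is convex in $c$, so it suffices to check the endpoints. At $c=0$ it equals $1-a^2$. By (8) and (9), $\sigma+a^2\ge\delta^2/16+a^2\ge\delta a/2$, which is enough.

Let $c=\rho$. The function $1.25a-2a^2$ increases on $[0,1/4]$ and equals $0.1875$ at $1/4$. Therefore

$$T_2-\sigma\le(2a\bar a-0.19)\eta\le0.75\,a\eta\le0.28\,\delta a.$$

Next, $T_3=\bar a^{2-\gamma}(1-\delta a)^\gamma$. Expand the logarithms, and use $1-p\delta^{j-1}\le1-\delta^{j-1}\le(j-1)\rho$ for $j\ge2$:

$$\log T_3=\delta\sum_{j\ge1}\frac{a^j}j\cdot\frac{1-p\delta^{j-1}}\rho\le\delta a\Big(-1+\sum_{j\ge2}\frac{j-1}ja^{j-1}\Big)\le-0.8\,\delta a.$$

Here the last sum is at most its value at $a=1/4$, which is $\frac43-4\log\frac43<0.2$. Since $e^{-z}\le1-0.9z$ on $[0,0.2]$, we get $T_3\le1-0.72\,\delta a$. This proves (11).

Adding (10) and (11) gives $M_\gamma^{(0)}(g)\le D-0.04\,\delta a<D$.

**Case 2: $1/4\le a\le1/2$.** The sum (4) is strictly convex in $c$ with derivative zero at $c=0$, so it is strictly increasing for $c\ge0$. By Lemma A.3, $c\le\bar c(a):=\rho^2+\rho\delta/(2\bar a)$. Let $\bar T_i(a)$ be the value of $T_i$ at $c=\bar c(a)$. Then

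$$\bar T_1(a)=a^2\Big(1-\rho^2+\frac{\rho p}{2a}\Big)^\gamma,\qquad\bar T_3(a)=\bar a^2\Big(1+\Big(\rho^2+\frac{\rho\delta}{2\bar a}\Big)\Big(\frac1{\bar a}-1\Big)\Big)^\gamma.$$

Both have the form $\big(z\,\chi(1/z)^{\gamma/2}\big)^2$, with $z=a$ or $z=\bar a$, where $\chi$ is positive and convex on $[1,\infty)$. Since $\gamma\ge2$, the function $\chi^{\gamma/2}$ is convex. Its perspective $z\chi(1/z)^{\gamma/2}$ is then positive and convex, and so is the square of the perspective. Hence $\bar T_1$ and $\bar T_3$ are convex in $a$.

For $\bar T_2$, write $1-\bar c(a)=\delta(1+\rho v)$ with $v=(1-2a)/(2\bar a)\in[0,1/3]$. We have $(1+\rho v)^\gamma\le(1+v)^2$: the two sides agree at $v=0$, and their logarithmic derivatives satisfy $p/(1+\rho v)\le2/(1+v)$ for $0\le v\le1$. Since $\bar a-a(3-4a)=(1-2a)^2\ge0$,

$$\bar T_2(a)\le2\eta a\bar a(1+v)^2=\frac\eta2(3-4a)\,\frac{a(3-4a)}{\bar a}\le\frac\eta2(3-4a).$$

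Thus $M_\gamma^{(0)}(g)\le\bar M(a):=\bar T_1(a)+\bar T_3(a)+\frac\eta2(3-4a)$. The function $\bar M$ is convex, and $\bar M(1/2)=D$.

We now show that $\bar M(1/4)<D$. We have $\bar T_1(1/4)=x^2$ and $\bar T_3(1/4)=\frac9{16}(1+b)^\gamma$, where $b=\rho(2+\rho)/9\le1/3$. The function $\log(1+b)/b=\int_0^1(1+sb)^{-1}ds$ is convex, so on $[0,1/3]$ it lies below its chord $1-9\omega b$, where

$$\omega=\frac13-\log\frac43=0.04565\ldots<\frac1{21}.$$

Consequently,

$$9\gamma\log(1+b)\le\Pi(\rho):=(1+\rho)(2+\rho)\big(1-\omega\rho(2+\rho)\big).$$

Expanding gives $\Pi(\rho)=2+(3-4\omega)\rho+(1-8\omega)\rho^2-5\omega\rho^3-\omega\rho^4$. Hence

$$\delta\,\Pi(0)+\rho\,\Pi(1)-\Pi(\rho)=\rho\delta\big[1-8\omega-5\omega(1+\rho)-\omega(1+\rho+\rho^2)\big]\ge\rho\delta(1-21\omega)\ge0.$$

As $\Pi(0)=2$ and $\Pi(1)=9\log\frac{16}9$, we obtain

$$\bar T_3(1/4)\le\Big(\frac9{16}e^{2/9}\Big)^\delta\le0.703^{\,\delta}\le1-0.297\,\delta.$$

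Using (8) and $\frac19+\frac1{2e}<0.296$, we conclude that

$$D-\bar M(1/4)=1-\bar T_3(1/4)-(1-x)^2-\frac\eta2\ge\Big(0.297-\frac19-\frac1{2e}\Big)\delta>0.$$

By convexity, $\bar M(a)<D$ on $[1/4,1/2)$. Equality in the lemma therefore forces $a=1/2$ and $c=\bar c(1/2)=\rho$. Then $g$ is a Boolean function of degree one, which is a dictator. Conversely, dictators attain $D$. ∎

**Passing to other orders and skews.** For nonconstant encoders, let $r=dP/dQ$, viewed as a random variable under $Q$. It takes finitely many positive values and has mean one. For a dictator it has the law of $r_0$, which equals $1\pm\rho$ with equal probabilities. Put

$$\Delta(t)=\mathbb E(r_0-t)_+-\mathbb E(r-t)_+.$$

This function is continuous and has compact support in $(0,\infty)$. Taylor's formula gives, for every $\phi\in C^2(0,\infty)$,

$$\mathbb E\phi(r_0)-\mathbb E\phi(r)=\int_0^\infty\phi''(t)\Delta(t)\,dt.\tag{12}$$

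Outside $(1-\rho,1+\rho)$ we have $\mathbb E(r_0-t)_+=(1-t)_+$, so $\Delta\le0$ there by Jensen's inequality. On $[1-\rho,1+\rho]$ the first term of $\Delta$ is affine, so $\Delta$ is concave there. These facts hold for separate encoders as well.

The skew Rényi divergence is a strictly increasing function of $\mathbb E\phi(r)$, where

$$\phi(t)=\frac{t^\gamma(\alpha t+1-\alpha)^{1-\gamma}}{\gamma(\gamma-1)}\quad(\gamma\ne1),\qquad\phi(t)=t\log\frac t{\alpha t+1-\alpha}\quad(\gamma=1).$$

In both cases,

$$\phi''(t)=(1-\alpha)^2\,t^{\gamma-2}(\alpha t+1-\alpha)^{-\gamma-1}.\tag{13}$$

*Proof of Theorem 5.1.* Constant encoders have divergence zero and are not optimal. Let $g$ be neither constant nor a dictator. Lemma A.7 and (12) give $\int t^{\gamma_*-2}\Delta(t)\,dt>0$.

Because the encoder is shared, $r\ge1-c\ge1-\rho$. So $\Delta=0$ on $(0,1-\rho]$. By the concavity and sign properties above, there is $t_0>0$ with $\Delta\ge0$ on $(0,t_0]$ and $\Delta\le0$ on $[t_0,\infty)$. For $0<\gamma\le\gamma_*$, (13) shows that $\theta(t)=\phi''(t)/t^{\gamma_*-2}$ is positive and nonincreasing. Therefore

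$$\int\phi''(t)\Delta(t)\,dt\ge\theta(t_0)\int t^{\gamma_*-2}\Delta(t)\,dt>0.$$

By (12), $g$ is strictly worse than a dictator. ∎

### A.4 Proof of Theorem 5.2

We use two published results.

**Proposition A.1** ([23])**.** *If a real symmetric $N\times N$ matrix is positive semidefinite and has nonnegative entries, then its entrywise power of any real exponent $s\ge N-2$ is positive semidefinite.*

**Proposition A.2** ([7, Theorem 1 and Proposition 1])**.** *For binary views with $0<\rho<1$ and Boolean functions $g,h$, we have $I(g(V);h(V'))\le I(V_1;V_1')$. Equality holds exactly when $g$ and $h$ are dictators of the same coordinate.*

*Proof of Theorem 5.2.* We may assume that $g$ and $h$ are nonconstant and are not dictators of the same coordinate. Let their level sets be $A_1,A_2$ and $A_1',A_2'$, with measures $a_i$ and $a_j'$. Write

$$M(g,h)=\mathbb E[r^{\gamma_*}]=\sum_{i,j}a_ia_j'\Big\langle\frac{K\mathbf 1_{A_i}}{a_i},\frac{K\mathbf 1_{A_j'}}{a_j'}\Big\rangle^{\gamma_*}.$$

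The Gram matrix of the four functions $K\mathbf 1_{A_i}/a_i$ and $K\mathbf 1_{A'_j}/a'_j$ has nonnegative entries. Since $\gamma_*\ge2$, its entrywise $\gamma_*$-th power is positive semidefinite by Proposition A.1. Apply Cauchy–Schwarz for this matrix to the vectors $(a_1,a_2,0,0)$ and $(0,0,a_1',a_2')$. Together with Lemma A.7, this gives

$$M(g,h)\le\sqrt{M(g,g)M(h,h)}\le D.$$

If $M(g,h)=D$, both encoders are dictators. They read different coordinates by assumption, so $M(g,h)=1<D$, a contradiction. Hence the inequality is strict. By (12) and Proposition A.2,

$$\int t^{\gamma_*-2}\Delta(t)\,dt>0\qquad\text{and}\qquad\int t^{-1}\Delta(t)\,dt>0.\tag{14}$$

In particular, $\{\Delta>0\}$ is nonempty. By the properties of $\Delta$ in Appendix A.3, it is an interval $(t_1,t_2)\subseteq(1-\rho,1+\rho)$.

By (13), the slope of $\log\phi''$ as a function of $\log t$ is

$$\gamma-2-(\gamma+1)\frac{\alpha t}{\alpha t+1-\alpha}.$$

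This slope is nonincreasing in $t$. For $t\le2$ the fraction is at most $2\alpha$, so the hypotheses place the slope in $[-1,\gamma_*-2]$. Let $c_0t^s$ be the power function that agrees with $\phi''$ at $t_1$ and $t_2$. Then $c_0>0$ and $s\in[-1,\gamma_*-2]$. By concavity in logarithmic coordinates, $\phi''(t)\ge c_0t^s$ on $[t_1,t_2]$, and the reverse inequality holds outside this interval.

Next, $t^{s+1}$ is a nonnegative, nondecreasing and concave function of $t^{\gamma_*-1}$. Its chord through $t_1$ and $t_2$ therefore has the form $c_1+c_2t^{\gamma_*-1}$, with $c_1,c_2\ge0$ not both zero. Hence $t^s\ge c_1t^{-1}+c_2t^{\gamma_*-2}$ on $[t_1,t_2]$, again with the reverse inequality outside. Since $\Delta\ge0$ on this interval and $\Delta\le0$ outside it, (14) gives

$$\int\phi''(t)\Delta(t)\,dt\ge c_0\int\big(c_1t^{-1}+c_2t^{\gamma_*-2}\big)\Delta(t)\,dt>0.$$

The theorem follows from (12). ∎

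### A.5 Proof of Proposition 5.2

Constant encoders give the value zero, so let $g$ be nonconstant. With two codes, the critic depends only on whether $z=z'$. By the variational formula of [2], (1) is at most the skew Rényi divergence between the laws of $\mathbf 1\{Z=Z'\}$ under $P$ and under $Q$. The density ratio of these laws has mean one and takes the values

$$1-c\qquad\text{and}\qquad1+\frac{2a\bar a}{1-2a\bar a}\,c.$$

Both lie in $[1-\rho,1+\rho]$. On this interval the convex function $\phi$ lies below its chord, so its expectation at this ratio is at most $\mathbb E\phi(r_0)$. Hence (1) is at most the divergence of a dictator.

For a dictator, the critic $\log\big(r/(\alpha r+1-\alpha)\big)$ attains this divergence, where $r=1+\rho zz'$. Up to an additive constant, which does not affect (1), it equals $zz'/\tau$ for some $\tau>0$. This is the cosine critic with $e_{-1}=-e_1$. ∎
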